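# SIMULTANEOUS M-SMOOTHING BELOW THE OPTIMAL RATE: A DIFFERENTIAL EQUATION FOR THE DESIGN

Claude

*Autonomous unpublished manuscript*

Let a sample be drawn from a location-scale regression model whose regression and scale curves have bounded derivatives of integer order $p$. We ask when the minimax pointwise rate can be improved, in median error, for every fixed pair of curves at almost every point. Suppose that the errors are regular and symmetric, and that the design has a density with respect to a doubling measure of sufficiently small exponent. We show that improvement is possible if and only if the design is absolutely continuous with respect to a measure solution of $\sum_{|\alpha|=p}\partial^\alpha M_\alpha=0$. It is then achieved by a robust smoother that knows neither the design nor the error law. The lower bound holds for all designs. In every dimension $d\ge2$ and for every $p_0\ge 1$ we construct a design on which the rate can be improved exactly when $p\ge p_0$.

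*AMS subject classifications.* 62G08, 62G35, 62C20.

*Key words and phrases.* Robust curve estimation, individual lower bound, superefficiency, singular design, Riesz product.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has law $\mu$ on $\mathcal X=(0,1)^d$ and
$$P\{Y\le y\mid X=x\}=F_0\big((y-m(x))/\sigma(x)\big).$$
The pair $\theta=(m,\sigma)$ is to be estimated. Both curves are assumed to have bounded derivatives of order $p\ge1$.

Härdle and Tsybakov (1988) estimated $\theta(x)$ by solving a kernel version of the equation $T(\vartheta,\theta(x))=0$. Here $\vartheta=(\vartheta_1,\vartheta_2)$, $\psi$ and $\chi$ are bounded scores, and
$$\Psi(y,\vartheta)=(\psi,\chi)\Big(\frac{y-\vartheta_1}{\vartheta_2}\Big),\qquad T(\vartheta,\vartheta')=\int\Psi(\vartheta_1'+\vartheta_2'u,\vartheta)\,dF_0(u).\tag{1.1}$$
For designs with a density they obtained the rate $n^{-1/(d+2)}$ for Lipschitz curves, and they pointed out the rate $n^{-2/(d+4)}$ for twice differentiable ones. These rates are optimal in the sense of Stone (1980). For a general design, with $B(x,r)$ the closed ball, the corresponding rate is $r_n(x)^p$, where
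$$r_n(x)=\min\{r>0:\ nr^{2p}\mu(B(x,r))\ge1\}.\tag{1.2}$$
Minimax bounds of this type are given by Gaïffas (2005) and Kpotufe (2011).

A minimax bound uses curves that change with $n$, whereas the limit theorem of Härdle and Tsybakov concerns a fixed curve. Lower bounds at fixed curves were studied by Birgé (1986) and by Antos, Györfi and Kohler (2000). The regression bounds of the latter authors fall short of the minimax rate by a factor that tends to zero arbitrarily slowly. Some such loss can be unavoidable: Brown, Low and Zhao (1997) found estimates that are superefficient at every curve of a class. See also Cai and Low (2005). These papers do not describe how the answer depends on the design.

In this paper we divide the design space into two parts $A_p$ and $S_p$, by means of the equation
$$\sum_{|\alpha|=p}\partial^\alpha M_\alpha=0\quad\text{in }\mathcal X\tag{1.3}$$
for finite signed measures $M_\alpha$. On $S_p$ the full rate $r_n^p$ is a lower bound at a generic fixed curve, with no vanishing factor (Theorem 2). On $A_p$, under a doubling condition on the design, a simultaneous $M$-smoother has median error $o(r_n^p)$ at every fixed curve (Theorem 1). The reason is that, near almost every point of $A_p$, each curve approximately satisfies a linear differential equation with constant coefficients.

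For $p=1$ the division is a known object of geometric measure theory. It separates the part of $\mu$ that decomposes along rectifiable curves from the part that does not [Alberti and Marchese (2016)]. Our main concern is $p\ge2$, where this description fails. Theorem 3 gives designs for which improvement is possible precisely when a certain finite set of directions lies on an algebraic cone of degree $p$. In one of them the two covariates are independent, the Lipschitz rate cannot be improved, and the rate for two bounded derivatives can.

Several tools are borrowed. Equations like (1.3) are used by Bouchitté and Fragalà (2003) to define second derivatives with respect to a measure, and their singular solutions are studied by De Philippis and Rindler (2016). Lemma 4 is a higher order relative of the flattening of Lipschitz functions in Bate (2020) and in Aliaga, Gartland, Petitjean and Procházka (2022). Signals that are assumed to obey an unknown differential equation were estimated by Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2010). Our selection rules follow Lepski (1990) and Goldenshluger and Lepski (2008). Category arguments for superefficiency go back to Le Cam (1953). The examples use oscillations in alternating directions, an idea familiar from the counterexamples of Ornstein (1962) and Conti, Faraco and Maggi (2005).

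Some questions remain. We do not know the weakest design condition under which Theorem 1 holds, so the characterization is complete only for the designs in (A3) below. Also, the smoother is built to establish a rate, and we make no claim about its behavior in small samples.

## 2. Improvable and unimprovable rates

Fix $L>0$ and a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ with nonempty interior. Let $\mathcal W$ consist of the continuous maps $\theta=(m,\sigma):[0,1]^d\to\Theta$ such that all weak partial derivatives of $m$ and $\sigma$ of order $p$ are bounded by $L$. The derivatives of lower order are then uniformly bounded and Lipschitz. With the uniform metric, $\mathcal W$ is compact. A property holds for *generic* $\theta$ if it holds on a countable intersection of dense open subsets of $\mathcal W$. By Baire's theorem, such $\theta$ exist. Estimates are jointly measurable in $x$ and the data. A *form* is a real homogeneous polynomial.

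By a *solution* we mean a vector $M=(M_\alpha)_{|\alpha|=p}$ of finite signed measures that satisfies (1.3) in the sense of distributions. Write $dM/d\mu$ for the density of its $\mu$-absolutely continuous part, and put $D(M)=\{dM/d\mu\ne0\}$.

Given countably many solutions, take a convergent linear combination $M$ with independent, continuously distributed coefficients. Almost surely $D(M)$ contains all of their sets $D$, up to $\mu$-null sets. Hence there is an essentially largest set $D(M)$. We call it $A_p$, and put $S_p=\mathcal X\setminus A_p$.

Thus every solution is singular with respect to $\mu|_{S_p}$, and $\mu(A_p)=1$ if and only if $\mu\ll|M|$ for some solution. Constant multiples of Lebesgue measure are solutions, so the absolutely continuous part of $\mu$ lies on $A_p$. Differentiating (1.3) shows that $A_p\subset A_{p+1}$ up to a null set.

The upper bound requires the following conditions.

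**(A1)** $F_0$ is symmetric, $\psi$ is odd and $\chi$ is even. Both scores are $p$ times continuously differentiable, and $(1+|u|)^j(|\psi^{(j)}(u)|+|\chi^{(j)}(u)|)$ is bounded for $0\le j\le p$.

**(A2)** $\int\psi'\,dF_0>0$ and $\int u\chi'(u)\,dF_0(u)>0$. The function $\Phi(t,s)=\int(\psi,\chi)(t+su)\,dF_0(u)$, $s>0$, vanishes at $(0,1)$ and nowhere else.

**(A3)** $\mu\ll\lambda$, where $\lambda$ is a Radon measure on $\mathbb R^d$ such that, for some $C_0$ and some $0\le a<2p/(2p+d)$,
$$\lambda(B(x,r))\le C_0\,(1+|x-y|/r)^a\,\lambda(B(y,r))\qquad\text{for all }x,y\in\mathbb R^d,\ r>0.$$

Sufficient conditions for the uniqueness in (A2) are given in Theorem 1(i) of Härdle and Tsybakov (1988). No moments of $F_0$ are required. The measure $\lambda$ in (A3) is doubling, and it need not be known. The case $a=0$ covers every design with a Lebesgue density.

**THEOREM 1.** *Assume (A1)–(A3) and let $0<\delta<1$. There is an estimate $\theta_n$, depending only on $d,p,L,\Theta,\psi,\chi,a,C_0$ and $\delta$, such that for every $\theta\in\mathcal W$:*

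(i) *$\theta_n(x)-\theta(x)=O_P(r_n(x)^p)$ for $\mu$-almost every $x$;*

(ii) *for $\mu$-almost every $x\in A_p$ and every $\varepsilon>0$,*
$$\limsup_nP_\theta\{|\theta_n(x)-\theta(x)|>\varepsilon r_n(x)^p\}\le\delta.$$

By (ii), every quantile of the error of level below $1-\delta$ is $o(r_n(x)^p)$.

The lower bound needs only regularity of the errors.

**(A4)** The Hellinger distance between the laws $F_0((\cdot-\vartheta_1)/\vartheta_2)$ and $F_0((\cdot-\vartheta_1')/\vartheta_2')$ is at most $C|\vartheta-\vartheta'|$ for $\vartheta,\vartheta'\in\Theta$.

This holds if the Fisher information for location and scale is finite.

**THEOREM 2.** *Assume (A4), and let $\mu$ be arbitrary. Let $m_n$ be any sequence of estimates, which may depend on $\mu$ and $F_0$, and let $0<\varepsilon_n\to0$. Then for generic $\theta\in\mathcal W$:*

(i) *for $\mu$-almost every $x\in S_p$,*
$$\lim_{\varepsilon\downarrow0}\limsup_nP_\theta\{|m_n(x)-m(x)|>\varepsilon r_n(x)^p\}=1;$$

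(ii) *for $\mu$-almost every $x\in\mathcal X$,*
$$\limsup_nP_\theta\{|m_n(x)-m(x)|>\varepsilon_nr_n(x)^p\}=1.$$

*The same statements hold for estimates of $\sigma$.*

Part (ii) is a pointwise bound of the kind proved by Antos, Györfi and Kohler (2000). It shows that no speed can be prescribed for the gain in Theorem 1.

Call the rate *improvable* if some estimate has median absolute error $o(r_n(x)^p)$ for every $\theta\in\mathcal W$ and $\mu$-almost every $x$. The two theorems give the following criterion.

**COROLLARY 1.** *Under (A1)–(A4), the rate is improvable if and only if $\mu\ll|M|$ for some solution $M$ of (1.3).*

We evaluate the criterion for two families of designs. For the first, let $\Xi\subset\mathbb Z^d\setminus\{0\}$ be finite and nonempty, and let $\xi_1,\xi_2,\dots$ run cyclically through $\Xi$. Take an integer $b\ge10\max_\Xi|\xi|$ and put $l_j=b^{j^2}$. Let $\mu_\Xi$ be the restriction to $\mathcal X$ of the Riesz product
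$$\lambda=\lim_{J\to\infty}\ \prod_{j=1}^J\Big(1+\tfrac12\cos(2\pi l_j\,\xi_j\cdot x)\Big)\,dx,\tag{2.1}$$
where the limit is vague.

**THEOREM 3.** (i) *The design $\mu_\Xi$ satisfies the inequality in (A3) for every $a>0$, and $r_n(x)^p=n^{-p/(2p+d)+o(1)}$. If a nonzero form of degree $p$ vanishes on $\Xi$, then $\mu_\Xi(A_p)=1$. Otherwise $\mu_\Xi(A_p)=0$.*

(ii) *Let $\mu$ be the law of $\sum_{j\ge1}b^{-j}V_j$, where $b\ge2$ and the $V_j$ are independent, identically distributed and take every value in $\{0,\dots,b-1\}^d$ with positive probability. If $\mu$ is invariant modulo 1 under all translations along some line, then $\mu(A_p)=1$ for all $p$. Otherwise $\mu(A_p)=0$ for all $p$.*

For the self-similar designs in (ii) the smoothness therefore plays no role. In general it does.

**COROLLARY 2.** *For every $d\ge2$ and $p_0\ge1$ there is a design on which, under (A1), (A2) and (A4), the rate is improvable if and only if $p\ge p_0$.*

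In the plane one may take $\mu_\Xi$ with any $p_0$ pairwise nonparallel vectors. For $\Xi=\{(1,0),(0,1)\}$ the covariates are independent and both are singular. The design is then carried by a product of two null sets, which meets every rectifiable curve in length zero. Nevertheless the rate for $p=2$ is improvable. The proof shows why: near almost every point, each curve in $\mathcal W$ is asymptotically additive, apart from a multiple of $x_1x_2$.

## 3. Preliminary lemmas

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the supremum over $\vartheta\in\Theta$, and $E_X$ for expectation given the design points. Put $G_\vartheta(z)=T(\vartheta,\theta(z))$, so that $E_X\Psi(Y_i,\vartheta)=G_\vartheta(X_i)$.

**LEMMA 1.** *Assume (A1) and (A2).*

(i) *$|T(\vartheta,\vartheta')|\ge c|\vartheta-\vartheta'|$ on $\Theta^2$.*

(ii) *$T$ is $p$ times continuously differentiable, and the derivatives of $G_\vartheta$ of order $p$ are bounded by $C$.*

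(iii) *If the weights $W_i$ depend only on the design points and $q>2$, then*
$$E_X\Big\|\sum_iW_i\big(\Psi(Y_i,\vartheta)-G_\vartheta(X_i)\big)\Big\|^q\le C_q\Big(\sum_iW_i^2\Big)^{q/2}.$$

*The constants in (ii) and (iii) do not depend on $F_0$ or on $\theta\in\mathcal W$.*

PROOF. We have $T(\vartheta,\vartheta')=\Phi((\vartheta_1'-\vartheta_1)/\vartheta_2,\ \vartheta_2'/\vartheta_2)$. By (A1), $\Phi$ can be differentiated $p$ times under the integral sign, and the integrands are bounded, locally uniformly in $(t,s)$. This gives (ii).

By symmetry, the Jacobian of $\Phi$ at $(0,1)$ is diagonal. Its entries are the two positive integrals in (A2). Uniqueness of the zero and compactness now give (i).

For (iii), apply the Sobolev inequality $\|H\|^q\le C\int_\Theta(|H|^q+|\nabla H|^q)$ to the weighted sum $H$. For fixed $\vartheta$, both $H$ and $\nabla H$ are sums of independent centered terms bounded by $C|W_i|$. Hoeffding's inequality bounds their moments. □

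Let $f$ have bounded derivatives of order $p$, and let $\pi_x$ be its Taylor polynomial of degree $p-1$ at $x$. Define
$$f_{x,r}(u)=r^{-p}(f-\pi_x)(x+ru).$$
Then $|f_{x,r}(u)|\le C|u|^p$. Every sequence $r\to0$ has a subsequence along which $f_{x,r}$ converges in $C^{p-1}_{\rm loc}(\mathbb R^d)$. The limits are called *blow-ups* of $f$ at $x$.

We use Besicovitch's differentiation theorem [Mattila (1995), Chapter 2] in the following form. For a Radon measure $\nu$ and a finite vector measure $N$, at $\nu$-almost every $x$,
$$\Big|N-\frac{dN}{d\nu}(x)\,\nu\Big|(B(x,r))=o\big(\nu(B(x,r))\big),\qquad r\to0.\tag{3.1}$$
In particular, under (A3), for $\mu$-almost every $x$ there is $w>0$ with
$$|\mu-w\lambda|(B(x,r))=o\big(\lambda(B(x,r))\big).\tag{3.2}$$

**LEMMA 2.** *Assume (A3) and let $\theta\in\mathcal W$. For $\mu$-almost every $x\in A_p$ there is a nonzero form $Q$ of degree $p$ such that $Q(\partial)g$ is constant for every blow-up $g$ of $m$ or of $\sigma$ at $x$.*

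PROOF. Take a solution $M$ with $D(M)=A_p$, and let $f$ be $m$ or $\sigma$. The expression
$$\Gamma_\alpha(\phi,f)=\partial^\alpha(\phi f)-\phi\,\partial^\alpha f,\qquad|\alpha|=p,$$
involves derivatives of $f$ only up to order $p-1$. Let $f_k\to f$ be mollifications of $f$. For $\phi\in C_c^\infty(\mathcal X)$ and a polynomial $\pi$ of degree less than $p$, test (1.3) with $\phi(f_k-\pi)$. This gives
$$\sum_\alpha\int\phi\,\partial^\alpha f_k\,dM_\alpha=-\sum_\alpha\int\Gamma_\alpha(\phi,f_k-\pi)\,dM_\alpha.$$
The right side converges. The left side does not depend on $\pi$ and is bounded by $C\int|\phi|\,d|M|$. Hence there is a finite signed measure $N$ such that, for all $\phi$ and $\pi$,
$$\int\phi\,dN=-\sum_\alpha\int\Gamma_\alpha(\phi,f-\pi)\,dM_\alpha.\tag{3.3}$$

Fix $x\in A_p$ at which (3.2) holds and at which (3.1) holds for $M$ and $N$ relative to $\mu$. Put
$$\tau=\frac{dM}{d\mu}(x)\ne0,\qquad\beta=\frac{dN}{d\mu}(x),\qquad Q(\zeta)=\sum_\alpha\tau_\alpha\zeta^\alpha.$$
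Suppose that $f_{x,r}\to g$ along a sequence. By (3.2) and the doubling property of $\lambda$, the measures $\mu(x+r\,\cdot)/\mu(B(x,r))$ converge vaguely along a subsequence to a nonzero doubling measure $\nu$ on $\mathbb R^d$. With the same rescaling, $M$ converges to $\tau\nu$ and $N$ converges to $\beta\nu$.

Use the test function $\phi((\cdot-x)/r)$ in (1.3) and (3.3), and the polynomial $\pi_x+r^p\pi((\cdot-x)/r)$ in (3.3). In the limit,
$$Q(\partial)\nu=0,\qquad\beta\int\phi\,d\nu=-\sum_\alpha\tau_\alpha\int\Gamma_\alpha(\phi,g-\pi)\,d\nu\tag{3.4}$$
for all $\phi\in C_c^\infty(\mathbb R^d)$ and all $\pi$ of degree less than $p$.

The measure $\nu$ may be singular. To obtain a statement that holds Lebesgue almost everywhere, we rescale a second time. Let $u_0$ be a Lebesgue point of all $\partial^\alpha g$, $|\alpha|=p$. Any blow-up $g'$ of $g$ at $u_0$ is a polynomial with $\partial^\alpha g'=\partial^\alpha g(u_0)$. Since $\nu$ is doubling at every point, its normalized rescalings at $u_0$ have a nonzero subsequential limit $\nu'$. Both relations in (3.4) pass to $(g',\nu')$. The first one, tested with $\phi g'$, reduces the second to
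$$\beta\int\phi\,d\nu'=Q(\partial)g(u_0)\int\phi\,d\nu'.$$
Thus $Q(\partial)g=\beta$ Lebesgue almost everywhere. □

We next construct kernels that have small variance and almost reproduce the solutions of such equations. Fix $0<\gamma<1$ and an integer $R\ge1$. Consider the closed cubes of the grid $R^{-1}\mathbb Z^d$ that meet $B(0,1/\gamma)$. For a nonzero form $Q$ of degree $p$, let $Z(Q)$ be the union of those cubes that contain a zero of $Q$. Let $\mathcal Z$ be the collection of all sets $Z(Q)$.

Let $k$ be a smooth even function supported in $B(0,1)$ and equal to 1 near the origin. Let $\rho$ be a smooth even probability density supported in $B(0,1)$. If $Z$ is a union of two members of $\mathcal Z$, let $e_Z$ be the indicator of the $2/R$-neighborhood of $Z$, convolved with $R^d\rho(R\,\cdot)$. Define the real Schwartz kernel $K_Z$ by its Fourier transform,
$$\widehat K_Z(\zeta)=k(\gamma\zeta)\,e_Z(\zeta).$$
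This transform equals 1 near the origin, so $\int K_Z\pi=\pi(0)$ for every polynomial $\pi$. Put $R'=R^{1+1/(4p)}$.

**LEMMA 3.** (i) *With constants depending on $\gamma$ but not on $R$ or $Z$, we have $\operatorname{card}\mathcal Z\le CR^C$ and*
$$\int K_Z^2\le\frac CR,\qquad\int|K_Z|\le CR^{(d-1)/2},\qquad\int_{|u|>R'}|u|^p|K_Z(u)|\,du\le\frac CR.$$

(ii) *If $Z\supset Z(Q)$, $|g(u)|\le|u|^p$ and $Q(\partial)g$ is constant, then $|\int K_Zg|\le C\gamma^p$, where $C$ depends on neither $\gamma$ nor $R$.*

PROOF. We use two facts from real algebraic geometry.

First, a semialgebraic family of sets is a Vapnik–Chervonenkis class, so it cuts out at most polynomially many subsets of a finite set [van den Dries (1998), Chapter 5]. The relation "$Q$ has a zero in the cube with center $y$ and side $s$" is semialgebraic in $(Q,y,s)$. Since there are $O(R^d)$ cubes, this bounds $\operatorname{card}\mathcal Z$.

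Second, within a fixed ball, the $s$-neighborhood of the real zero set of a nonzero polynomial of degree $p$ has volume at most $Cs$, uniformly in the polynomial [Wongkew (1993)]. Hence $\widehat K_Z$ is supported on a set of volume $O(1/R)$. Its derivatives of order $j$ are $O(R^j)$. By Plancherel's theorem,
$$\int|u|^{2j}K_Z(u)^2\,du\le C_jR^{2j-1},\qquad j=0,1,\dots.$$
The case $j=0$ is the first integral bound. The Cauchy–Schwarz inequality with weight $(1+|u|/R)^d$ gives the second. It also bounds the tail integral by $C_jR^{j-1/2}(R')^{p+d/2-j}$, which is at most $C/R$ for large $j$.

In (ii), the Fourier transform of $g$ is supported on $\{Q=0\}$. In a neighborhood of this set, $\widehat K_Z=k(\gamma\,\cdot)$. If $\widehat K=k$, it follows that $\int K_Zg=\int K(u)g(\gamma u)\,du$. This is at most $\gamma^p\int|K(u)||u|^p\,du$ in absolute value. □

The last lemma shows that on $S_p$ all derivatives of order $p$ can be made small at once, by an arbitrarily small change of the curves.

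**LEMMA 4.** *Let $\mu$ be arbitrary and $\eta>0$. Every nonempty open subset of $\mathcal W$ contains a smooth pair with values in the interior of $\Theta$ whose coordinates $g$ satisfy*
$$\max_{[0,1]^d}|\partial^\alpha g|<L,\qquad\int_{S_p}|\partial^\alpha g|\,d\mu<\eta,\qquad|\alpha|=p.$$

PROOF. Take a member of the open set, dilate its domain slightly, mollify it, and shrink its values toward the center of $\Theta$. This gives a smooth member with values in the interior of $\Theta$ and with derivatives of order $p$ bounded by some $L'<L$. Let $f$ be one of its coordinates. We may assume that $\eta$ is small.

Consider the tuples $(g_0,(g_\alpha)_{|\alpha|=p})$ of continuous functions on $[0,1]^d$ such that
$$\max|g_0-f|<\eta,\qquad\max|g_\alpha|<L,\qquad\int_{S_p}|g_\alpha|\,d\mu<\eta.$$
They form a nonempty open convex set $O$. It suffices to show that $O$ meets the subspace of tuples $(g,(\partial^\alpha g))$ with $g\in C^\infty(\mathbb R^d)$.

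Suppose that it does not. By the Hahn–Banach theorem there is a nonzero tuple of measures $(N,(M_\alpha))$ that vanishes on the subspace and is nonnegative on $O$. In particular, $\sum\partial^\alpha M_\alpha=(-1)^{p+1}N$.

A finite measure with compact support is the divergence of a locally integrable field, namely its convolution with a multiple of $z/|z|^d$. Restrict this field to the cube and repeat. After $p$ steps we obtain integrable functions $v_\alpha$ with $\sum\partial^\alpha v_\alpha=(-1)^{p+1}N$ in $\mathcal X$. The restriction of $(M_\alpha-v_\alpha\,dx)$ to $\mathcal X$ is therefore a solution. Both this solution and Lebesgue measure are singular with respect to $\mu|_{S_p}$, and hence so is every $M_\alpha$.

By this singularity and Lusin's theorem, the integral constraints in $O$ do not affect the infimum of $\int g_\alpha\,dM_\alpha$. Writing $\|\cdot\|_1$ for total variation, we obtain
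$$0\le\int f\,dN-\eta\|N\|_1-L\sum_\alpha\|M_\alpha\|_1.$$
On the other hand, $\int f\,dN=-\sum\int\partial^\alpha f\,dM_\alpha\le L'\sum\|M_\alpha\|_1$. Thus all the measures vanish, a contradiction. □

## 4. Proof of Theorem 1

Fix a point $x$ at which (3.2) holds, and write $r_n=r_n(x)$. Then $r_n\to0$. We estimate the function $G(\vartheta)=T(\vartheta,\theta(x))$ and then locate its zero.

Let $h$ be the smallest number $2^j$, $j\in\mathbb Z$, such that $B(x,h)$ contains at least $h^{-2p}$ design points. By (1.2),
$$n\mu(B(x,r_n/2))\le r_n^{-2p}\le n\mu(B(x,r_n)).$$
Chebyshev's inequality for the two counts gives
$$P\{r_n/2<h\le4r_n\}\to1.\tag{4.1}$$

Fix $\gamma$ and $R$, and put $\eta=R^{-(2d-1)/(4p)}$. The cubes of the grid $\eta\mathbb Z^d$ that meet $B(0,R')$ are called *cells*. Let $U$ be their union, and put $u_i=(X_i-x)/h$.

On each cell, let $\hat g_\vartheta$ be the least squares polynomial of degree less than $p$ fitted to the pairs $(u_i,\Psi(Y_i,\vartheta))$ with $u_i$ in that cell. Outside $U$, let $\hat g_\vartheta$ be the corresponding polynomial fitted on $[-1,1]^d$. A fit that is not unique is replaced by zero. Define
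$$T_Z(\vartheta)=\int K_Z(u)\,\hat g_\vartheta(u)\,du=\sum_iW_{i,Z}\Psi(Y_i,\vartheta).$$
The weights $W_{i,Z}$ depend only on the design points. Choose $\hat Z\in\mathcal Z$ to minimize
$$b(Z)=\max_{Z'\in\mathcal Z}\|T_{Z\cup Z'}-T_Z\|.$$

**LEMMA 5.** *For all $\gamma$ and $R$, $\|T_{\hat Z}-G\|=O_P(h^p)$. For every $\varepsilon>0$ one can choose $\gamma$ and $R$, depending only on $\varepsilon$ and the quantities listed in Theorem 1, so that*
$$\limsup_nP\{\|T_{\hat Z}-G\|>\varepsilon h^p\}\le\varepsilon$$
*whenever the conclusion of Lemma 2 holds at $x$.*

PROOF. Constants below may depend on $\gamma$, but not on $R$, $x$, $\mu$ or $F_0$.

We begin with the design. Cover $B(x,2h)$ by $C\eta^{-d}$ balls of radius $\eta h/2$. For every cell $I$, (A3) gives
$$\lambda(B(x,2h))\le C\eta^{-d}(R'/\eta)^a\,\lambda(x+hI).$$
A polynomial of degree less than $p$ with maximum modulus 1 on a cube has modulus at least $1/2$ on a subball of proportional radius. Since $\lambda$ is doubling, the Gram matrix of the monomials in standardized coordinates, under normalized $\lambda$ on any cube, therefore has eigenvalues at least $c$.

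There are finitely many cells, and (4.1) leaves boundedly many values of $h$. By (3.2), (1.2) and Chebyshev's inequality, the following hold with probability tending to 1. All the empirical Gram matrices have eigenvalues at least $c$. The cube $[-1,1]^d$ contains at least $ch^{-2p}$ of the $u_i$. Each cell $I$ contains a number
$$n_I\ge c\,h^{-2p}\eta^d(R'/\eta)^{-a}\tag{4.2}$$
of them. We work on this event.

Consider the stochastic error. Within a cell, the least squares weights are bounded by $C/n_I$. Since $R'/\eta=R^{1+d/(2p)}$, Lemma 3(i) and (4.2) yield
$$\sum_iW_{i,Z}^2\le C\sum_I\frac1{n_I}\Big(\int_I|K_Z|\Big)^2+\frac{Ch^{2p}}{R^2}\le Ch^{2p}R^{-\kappa},\qquad\kappa=1-a\,\frac{2p+d}{2p}>0.$$
There are at most $CR^C$ unions $Z$ of two members of $\mathcal Z$. Lemma 1(iii), with $q$ sufficiently large, therefore gives
$$E_X\max_Z\|T_Z-E_XT_Z\|\le Ch^pR^{-\kappa/4}.\tag{4.3}$$

Now consider the bias. Put $g=(G_\vartheta)_{x,h}$. The fits reproduce polynomials of degree less than $p$, and $K_Z$ returns their value at zero. Hence
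$$h^{-p}\big(E_XT_Z(\vartheta)-G(\vartheta)\big)=\int K_Z\tilde g,$$
where $\tilde g$ is the fit to the values $g(u_i)$. By Lemma 1(ii), $|\tilde g-g|\le C\eta^p$ on $U$ and $|\tilde g(u)|\le C|u|^p$ outside $U$. Since $\eta^pR^{(d-1)/2}=R^{-1/4}$,
$$\Big|h^{-p}\big(E_XT_Z(\vartheta)-G(\vartheta)\big)-\int_UK_Z\,(G_\vartheta)_{x,h}\Big|\le CR^{-1/4}.\tag{4.4}$$
The last integral is bounded for fixed $\gamma$ and $R$. Together with (4.3), this proves the first assertion.

Let $Q$ be the form of Lemma 2 and put $Z^*=Z(Q)$. Let $\pi_x$ be the Taylor polynomial of $\theta$ of degree $p-1$. Uniformly in $\vartheta$,
$$G_\vartheta(z)=T(\vartheta,\pi_x(z))+\partial_2T(\vartheta,\theta(x))\,(\theta-\pi_x)(z)+o(|z-x|^p),$$
where $\partial_2T$ is the Jacobian in the second argument. The first term is $p$ times continuously differentiable in $z$.

Consequently, as $r\to0$ with $\vartheta$ varying in $\Theta$, each coordinate of any limit of $(G_\vartheta)_{x,r}$ is a form of degree $p$ plus a linear combination of blow-ups of $m$ and $\sigma$. The operator $Q(\partial)$ maps such a limit to a constant, and the limit is bounded by $C|u|^p$. By compactness and Lemma 3, for every $Z\supset Z^*$,
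$$\limsup_{r\to0}\ \sup_\vartheta\Big|\int_UK_Z\,(G_\vartheta)_{x,r}\Big|\le C'\gamma^p+C/R,\tag{4.5}$$
where $C'$ does not depend on $\gamma$.

Put $\Delta=\max_{Z'\in\mathcal Z}\|T_{Z^*\cup Z'}-G\|$. Choose first $\gamma$ small and then $R$ large. By (4.3)–(4.5) we can arrange that $\limsup P\{\Delta>\varepsilon h^p/3\}\le\varepsilon$. Finally, $b(\hat Z)\le b(Z^*)\le2\Delta$, and so
$$\|T_{\hat Z}-G\|\le\|T_{\hat Z}-T_{\hat Z\cup Z^*}\|+\Delta\le3\Delta.\qquad\square$$

It remains to choose the accuracy from the data. Let $T^{(l)}$ be the estimate of Lemma 5 with $\varepsilon=\delta_l=2^{-l}\delta$. Let $\hat l$ be the largest $l\in\{1,\dots,n\}$ such that
$$\|T^{(j)}-T^{(j-1)}\|\le3\delta_jh^p\qquad\text{for all }2\le j\le l.$$
Define $\theta_n(x)$ as a measurably chosen minimizer of $|T^{(\hat l)}(\vartheta)|$ over $\Theta$. Since $G(\theta(x))=0$, Lemma 1(i) gives
$$c|\theta_n(x)-\theta(x)|\le|G(\theta_n(x))|\le2\|T^{(\hat l)}-G\|.\tag{4.6}$$
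We always have $\|T^{(\hat l)}-T^{(1)}\|\le3\delta_1h^p$. With (4.1) and Lemma 5, this proves (i).

For (ii), fix $l$. With probability at least $1-\delta-o(1)$, we have $\|T^{(j)}-G\|\le\delta_jh^p$ for all $j\le l$. On this event $\hat l\ge l$, and
$$\|T^{(\hat l)}-G\|\le\Big(\delta_l+3\sum_{j>l}\delta_j\Big)h^p=4\delta_lh^p.$$
Since $l$ is arbitrary, (ii) follows from (4.1) and (4.6). □

## 5. Proof of Theorem 2

We treat $m$. For $\sigma$, the perturbations below are added to the second coordinate instead.

It follows from (1.2) that $r_n$ is Lipschitz with constant 1 and that $r_n\ge n^{-1/(2p)}$. On the support of $\mu$ it decreases to zero, and the convergence is uniform by Dini's theorem. For $\varepsilon>0$ put
$$s_n(x,\theta)=P_\theta\{|m_n(x)-m(x)|\le\varepsilon r_n(x)^p\}.$$

**LEMMA 6.** *There are $c_1,C_1>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $E\subset S_p$ be a Borel set with $\mu(E)>0$, and let $O\subset\mathcal W$ be nonempty and open. Then, for all large $n$, some $\theta\in O$ satisfies*
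$$\mu\{x\in E:\ s_n(x,\theta)<C_1\sqrt\varepsilon\}>c_1\mu(E).\tag{5.1}$$

PROOF. Take $\tilde\theta=(\tilde m,\tilde\sigma)\in O$ from Lemma 4. Let $V\subset\mathcal X$ be the open set on which $|\partial^\alpha\tilde m|<L/2$ for all $|\alpha|=p$. If $\eta$ in Lemma 4 is small enough, there is a compact set $H\subset E\cap V\cap\operatorname{supp}\mu$ with $\mu(H)\ge\mu(E)/2$.

Choose a maximal family of points $x_i\in H$ such that the balls $B(x_i,\rho_i/10)$ are disjoint, where $\rho_i=r_n(x_i)$. The family is finite. By maximality and the Lipschitz property of $r_n$, the balls $B(x_i,\rho_i/4)$ cover $H$.

If two of the balls $B(x_i,\rho_i/2)$ meet, their radii differ by a factor of at most 3. A comparison of volumes shows that each of them meets only a bounded number of the others. They can therefore be divided into a bounded number of disjoint families. We keep one family for which
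$$H'=H\cap\bigcup_iB(x_i,\rho_i/4)$$
satisfies $\mu(H')\ge c\mu(E)$, where $c$ depends only on $d$.

Let $0\le\phi\le1$ be smooth, equal to 1 on $B(0,1/4)$ and supported in $B(0,1/2)$. For independent $\omega_i$, uniform on $[0,1]$, put
$$m_\omega(z)=\tilde m(z)+\sqrt\varepsilon\sum_i\omega_i\rho_i^p\,\phi\Big(\frac{z-x_i}{\rho_i}\Big),\qquad\theta_\omega=(m_\omega,\tilde\sigma).$$
For large $n$ the perturbation is supported in $V$, and it tends to zero uniformly. Its derivatives of order $p$ are at most $C\sqrt\varepsilon\le L/2$. Thus $\theta_\omega\in O$ for all $\omega$.

Fix $x\in H'\cap B(x_i,\rho_i/4)$, and fix all $\omega_j$ with $j\ne i$. By (A4) and (1.2), the squared Hellinger distance between the law of the sample under $\omega$ and its law with $\omega_i$ replaced by 0 is at most
$$Cn\varepsilon\rho_i^{2p}\,\mu(B(x_i,\rho_i/2))\le C\varepsilon.$$
The total variation distance is therefore at most $C\sqrt\varepsilon$.

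Under the second law the data are independent of $\omega_i$. Moreover, $m_\omega(x)$ is uniform on an interval of length $\sqrt\varepsilon\rho_i^p$, and $r_n(x)\le5\rho_i/4$. Hence
$$E_\omega s_n(x,\theta_\omega)\le C\sqrt\varepsilon+2(5/4)^p\sqrt\varepsilon.$$
For some $\omega$, the $\mu$-average of $s_n(\cdot,\theta_\omega)$ over $H'$ obeys the same bound. Markov's inequality gives (5.1). □

For fixed $n$, (A4) makes the law of the sample continuous in $\theta$ in total variation. Thus $s_n(x,\cdot)$ is upper semicontinuous. By Fatou's lemma, (5.1) defines an open subset of $\mathcal W$. By Lemma 6, the union of these subsets over $n\ge n_0$ is dense for every $n_0$.

Let $E$ range over a countable family of subsets of $S_p$ of positive measure that approximates, in $\mu$-measure, every such subset. For generic $\theta$, (5.1) then holds infinitely often for each $E$ in the family. For such $\theta$, put
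$$J=\{x:\ s_n(x,\theta)<C_1\sqrt\varepsilon\ \text{ for infinitely many }n\}.$$
Then $\mu(J\cap E)\ge c_1\mu(E)$ for every $E$ in the family, and hence for every Borel set $E\subset S_p$. Taking $E=S_p\setminus J$ shows that $\mu(S_p\setminus J)=0$. Letting $\varepsilon$ run through a sequence that tends to zero proves (i).

For (ii), replace $\varepsilon$ by $\varepsilon_n$. The derivatives of order $p$ of the perturbation now tend to zero, while those of $\tilde m$ have maximum modulus below $L$. We may therefore take $V=\mathcal X$, and Lemma 6 holds for every Borel set $E\subset\mathcal X$ of positive measure. The category argument is unchanged. It gives $s_n(x,\theta)<C_1\sqrt{\varepsilon_n}$ infinitely often for $\mu$-almost every $x$. □

## 6. Proof of Theorem 3

Write $e(t)=\exp(-2\pi it)$ and $\hat\mu(\zeta)=\int e(\zeta\cdot x)\,d\mu(x)$. For a solution $M$, define the form
$$Q_x(\zeta)=\sum_\alpha\frac{dM_\alpha}{d\mu}(x)\,\zeta^\alpha.$$

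**LEMMA 7.** *Suppose that $\xi\in\mathbb R^d$, $t_j\to\infty$, $z\in\mathbb C\setminus\{0\}$ and*
$$\int g(x)\,e(t_j\xi\cdot x)\,d\mu(x)\to z\int g\,d\mu\qquad\text{for all }g\in L^1(\mu).\tag{6.1}$$
*Then, for every solution $M$, $Q_x(\xi)=0$ for $\mu$-almost every $x$.*

PROOF. Put $M_\xi=\sum\xi^\alpha M_\alpha$. Testing (1.3) with $t_j^{-p}\phi(x)e(t_j\xi\cdot x)$, where $\phi\in C_c^\infty(\mathcal X)$, gives
$$\int\phi(x)\,e(t_j\xi\cdot x)\,dM_\xi(x)\to0.$$
By approximation in $L^1(|M_\xi|)$, this extends to all bounded Borel $\phi$. Take for $\phi$ the indicator of a set $E$ that is null for the $\mu$-singular part of $M$. Then (6.1) gives $z\int_EQ_x(\xi)\,d\mu(x)=0$, and the assertion follows. □

We first verify (A3) for the measure (2.1). Given $r>0$, let $J$ be the number of indices $j\ge1$ with $l_j\le2\sqrt d/r$, and let $f_J$ be the product of the first $J$ factors.

The product of the remaining factors is a measure of mean density 1 that is periodic under $l_{J+1}^{-1}\mathbb Z^d$. Its period cubes have diameter less than $r/2$, so it gives mass between $cr^d$ and $Cr^d$ to every ball of radius $r$. Also, $\log f_J$ has Lipschitz constant at most $C/r$. Hence
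$$c\,r^df_J(x)\le\lambda(B(x,r))\le C\,r^df_J(x).\tag{6.2}$$

Put $t=1+|x-y|/r$. The factors with $l_j\le1/(tr)$ together contribute a bounded amount to $f_J(x)/f_J(y)$. There are at most $1+\{\log_b(2\sqrt d\,t)\}^{1/2}$ other factors, and each contributes at most 3. Thus $f_J(x)/f_J(y)\le C_at^a$ for every $a>0$, as required.

A doubling measure does not charge hyperplanes, so $\mu=\mu_\Xi$ is a probability measure. Since $J=O(\sqrt{\log(1/r)})$, (6.2) also gives $\mu(B(x,r))=r^{d+o(1)}$. This yields the stated order of $r_n$.

By the choice of $b$, the finite sums $\zeta=\sum s_jl_j\xi_j$ with $s_j\in\{-1,0,1\}$ are distinct. At such a sum $\hat\mu(\zeta)=4^{-\sum|s_j|}$, and at all other lattice points $\hat\mu$ vanishes. For fixed $\zeta\in\mathbb Z^d$ and large $j$ it follows that
$$\hat\mu(\zeta+l_j\xi_j)=\tfrac14\hat\mu(\zeta).$$
Trigonometric polynomials are dense in $L^1(\mu)$. Hence (6.1) holds with $z=1/4$ for each $\xi\in\Xi$, along the indices $j$ with $\xi_j=\xi$. By the Riemann–Lebesgue lemma, this also shows that $\mu$ is singular.

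By Lemma 7, $Q_x$ vanishes on $\Xi$ for almost every $x$. If no nonzero form of degree $p$ does so, then $\mu(A_p)=0$.

Conversely, let $Q(\zeta)=\sum\tau_\alpha\zeta^\alpha$ be a nonzero form of degree $p$ that vanishes on $\Xi$. Define
$$v_\alpha(x)=\sum_{\zeta\in\mathbb Z^d\setminus\{0\}}\hat\mu(\zeta)\,\frac{Q(\zeta)\,\zeta^\alpha}{\sum_{|\alpha'|=p}\zeta^{2\alpha'}}\;e(-\zeta\cdot x).$$
A frequency whose last nonzero coefficient is $s_j$ equals $\pm l_j\xi_j+O(l_{j-1})$. Since $Q(\xi_j)=0$, it satisfies $|Q(\zeta)|\le Cb^{-2j}|\zeta|^p$. The coefficients $\hat\mu(\zeta)$ at these frequencies add up to $\frac12(3/2)^{j-1}$. The series therefore converges absolutely, and $v_\alpha$ is a real continuous function.

Comparing Fourier coefficients gives $\sum\partial^\alpha v_\alpha=Q(\partial)\lambda$. Thus $M_\alpha=\tau_\alpha\mu-v_\alpha\,dx$ is a solution. As $\mu$ is singular, $dM/d\mu=\tau\ne0$, and so $\mu(A_p)=1$. This proves (i).

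For (ii), put $\Sigma=\{\xi\in\mathbb Z^d:\hat\mu(\xi)\ne0\}$. By independence of the digits, (6.1) holds for $\xi\in\Sigma$ with $t_j=b^j$ and $z=\hat\mu(\xi)$. This is immediate if $g$ depends on finitely many digits, and it follows in general by approximation. By Lemma 7, $Q_x$ vanishes on $\Sigma$ for almost every $x$.

Taking $g(x)=e(\xi'\cdot x)$ in (6.1) shows that $\xi'+b^j\xi\in\Sigma$ for $\xi,\xi'\in\Sigma$ and all large $j$. If a polynomial $Q$ vanishes on $\Sigma$, then so does $Q(\cdot+t\xi)$ for every real $t$ and every $\xi\in\Sigma$. Iterating this, and using $0\in\Sigma$, we see that $Q$ vanishes on the linear span of $\Sigma$.

If the span is $\mathbb R^d$, then $\mu(A_p)=0$ for all $p$. Otherwise some $v\ne0$ is orthogonal to $\Sigma$, which is equivalent to invariance of $\mu$ modulo 1 under translations along $v$. In that case $M=v\mu$ is a solution for $p=1$, and $\mu(A_p)=1$ for all $p$. □

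PROOF OF COROLLARY 2. No nonzero form vanishes on all of $\mathbb Z^d\setminus\{0\}$. We can therefore choose $\Xi$ so that the evaluations at its points are a basis of the dual of the space of forms of degree $p_0-1$. Then no nonzero form of degree less than $p_0$ vanishes on $\Xi$. For $p\ge p_0$ and $d\ge2$, the space of forms of degree $p$ has dimension greater than $\operatorname{card}\Xi$, so some nonzero form in it does vanish on $\Xi$. Apply Theorem 3(i) and Corollary 1. □
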